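# A rounding proof of strong duality for the spherical constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Malick showed that the rank-one constraint of a lifted Boolean quadratic program can be replaced by a single norm constraint, whose dualization leaves no duality gap. We derive both facts from one inequality, obtained by evaluating a correlation matrix at one well-chosen vector. The proof uses no eigenvalues, no compactness and no convex analysis. When the program is feasible, it also produces an explicit optimal multiplier.

**Keywords** Boolean quadratic programming · Lagrangian duality · Correlation matrices · Exact penalty

## 1 Introduction, motivations

The semidefinite relaxation of a Boolean quadratic problem drops the requirement that a correlation matrix have rank one. Malick [7] observed that this requirement amounts to prescribing the Frobenius norm of the matrix. He then proved that dualizing this *spherical constraint* creates no duality gap [7, Theorem 1 and Corollary 1]. The resulting bounds were developed further in [8, 11].

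This paper gives a simpler proof of that result. The idea is to round a correlation matrix to the signs of its largest column. Positive semidefiniteness bounds the rounding error by twice the violation of the spherical constraint, and the result follows at once.

We first fix notation and review earlier proofs (Sects. 1.1 and 1.2). The whole argument consists of Lemma 1 (Sect. 2) and the proof of Theorem 1 (Sect. 3.1). We then recover the description of primal-dual solutions (Sect. 3.2). For completeness, we also prove the two abstract no-gap theorems of [7] (Sect. 3.3), which our argument does not use.

### 1.1 The problem and its dual

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, with scalar product $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and associated norm $\|\cdot\|$. We also use the entrywise norms
$$|A|_1=\sum_{i,j}|A_{ij}|,\qquad |A|_\infty=\max_{i,j}|A_{ij}|.$$
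The coordinate vectors are $e_1,\dots,e_n$, and $e$ is the all-ones vector. We write $\operatorname{val}(*)$ for the optimal value of problem $(*)$, with $\sup\varnothing=-\infty$.

Given $Q,Q_1,\dots,Q_m\in\mathcal S_n$, consider
$$\begin{cases}\max\ x^\top Qx\\ x^\top Q_jx\ge0,\quad j=1,\dots,m\\ x\in\{-1,1\}^n.\end{cases}\tag{1}$$
This form is general: an equality is a pair of inequalities, and one extra sign variable absorbs linear and constant terms. Set
$$\mathcal C=\{X\in\mathcal S_n: X\succeq0,\ \operatorname{diag}(X)=e\},\qquad \mathcal C'=\{X\in\mathcal C:\langle Q_j,X\rangle\ge0\ \text{ for all } j\},$$
and $\delta(X)=n^2-\|X\|^2$. The spherical formulation of (1) is
$$\begin{cases}\max\ \langle Q,X\rangle\\ X\in\mathcal C',\quad \delta(X)=0.\end{cases}\tag{2}$$
Its Lagrangian and dual function are
$$L(X,\alpha)=\langle Q,X\rangle+\frac\alpha2\,\delta(X),\qquad v(\alpha)=\sup_{X\in\mathcal C'}L(X,\alpha).$$
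We denote by $\mathcal X(\alpha)$ the set of matrices attaining this supremum. If $x$ is feasible in (1), then $xx^\top$ is feasible in (2) with the same objective value. Moreover $L(X,\alpha)=\langle Q,X\rangle$ when $\delta(X)=0$. Hence
$$\operatorname{val}(1)\le\operatorname{val}(2)\le v(\alpha)\qquad\text{for all }\alpha\in\mathbb R.\tag{3}$$

### 1.2 Earlier proofs

The proof in [7] has two stages. The first identifies the rank-one matrices of $\mathcal C$ by comparing two norms of the spectrum; as noted there, this also follows from work of Anjos and Wolkowicz [1]. The second uses the compactness of $\mathcal C'$ and a convergence theorem for penalty methods [3, Theorem 9.2.2].

The shortest route we know from standard arguments replaces this last theorem by a direct compactness argument, written out in Theorem 2 below. It still needs both stages, and it gives no multiplier.

Two other routes give a finite multiplier for feasible problems, so we do not claim its existence as new.

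- Since $\delta(X)=\sum_{i,j}(1-X_{ij}^2)$, one can apply to the entries of $X$ the exact penalty theory for binary variables of Raghavachari [10] and Giannessi and Niccolucci [5]; see also [6]. One must show separately that the $\pm1$ matrices of $\mathcal C$ have rank one. One also needs the positive distance from the closed set $\mathcal C'$ to the sign matrices outside it.
- Bi and Pan [4, Proposition 2.3 and Theorem 3.1] bound the distance from a correlation matrix to the low-rank ones by truncating and rescaling its eigendecomposition. They deduce that a spectral penalty is exact, a result applied to binary problems by Qian and Pan [9]. Since $\delta(X)\ge n(n-\lambda_{\max}(X))$ on $\mathcal C$, this covers the case $m=0$.

The bound of Bi and Pan is the closest precedent of Lemma 1. Deducing an exact penalty from an error bound is a standard idea. Rounding along one column is also an old device, used for instance by Bansal, Blum and Chawla [2] for correlation clustering with two clusters. Our contribution is the short proof of Lemma 1, and the observation that this lemma replaces both the spectral stage and the topological one.

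## 2 The spherical constraint and rounding

The entries of $X\in\mathcal C$ lie in $[-1,1]$, because $2\pm2X_{ij}=(e_i\pm e_j)^\top X(e_i\pm e_j)\ge0$.

**Lemma 1 (Rounding)** *For every $X\in\mathcal C$, there is $x\in\{-1,1\}^n$ such that*
$$|X-xx^\top|_1\le2\,\delta(X).$$

*Proof* Let $Xe_k$ be a column of largest $\ell_1$ norm, and choose signs $x_i$ with $x_iX_{ik}=|X_{ik}|$. Then $n\,x^\top Xe_k\ge|X|_1\ge\|X\|^2$. Since $X\succeq0$ and $X_{kk}=1$,
$$0\le(x-ne_k)^\top X(x-ne_k)\le x^\top Xx-2\|X\|^2+n^2.$$
As $|X_{ij}-x_ix_j|=1-x_ix_jX_{ij}$, we get $|X-xx^\top|_1=n^2-x^\top Xx\le2\,\delta(X)$. □

The characterization [7, Theorem 1] can be read off from the lemma.

**Corollary 1 (Rank-one matrices of $\mathcal C$)** *Every $X\in\mathcal C$ satisfies $\|X\|\le n$. Equality holds if and only if $X$ has rank one, and then $X=xx^\top$ with $x\in\{-1,1\}^n$.*

*Proof* Lemma 1 gives $\delta(X)\ge0$, and $X=xx^\top$ when $\delta(X)=0$. Conversely, if $X$ has rank one, its minors $1-X_{ij}^2$ vanish, so $\delta(X)=0$. □

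## 3 Duality gap

### 3.1 The main theorem

**Theorem 1 (No duality gap)** *For all $Q,Q_1,\dots,Q_m\in\mathcal S_n$,*
$$\lim_{\alpha\to-\infty}v(\alpha)=\inf_{\alpha\in\mathbb R}v(\alpha)=\operatorname{val}(2)=\operatorname{val}(1).$$
*If (1) is feasible, there is $M\ge0$ such that $v(\alpha)=\operatorname{val}(1)$ for all $\alpha\le-4M$.*

*Proof* Fix a real number $r\ge\operatorname{val}(1)$. To each $x\in\{-1,1\}^n$ we attach a matrix $A_x$. If $x$ is feasible, take $A_x=Q$. Otherwise, pick $j$ with $x^\top Q_jx<0$ and take $A_x=Q+\mu Q_j$, with $\mu\ge0$ large enough that $x^\top A_xx\le r$. In both cases,
$$x^\top A_xx\le r\qquad\text{and}\qquad\langle Q,X\rangle\le\langle A_x,X\rangle\ \text{ for all }X\in\mathcal C'.$$
Set $M=\max_x|A_x|_\infty$. For $X\in\mathcal C'$, with $x$ given by Lemma 1,
$$\langle Q,X\rangle\le x^\top A_xx+\langle A_x,X-xx^\top\rangle\le r+2M\delta(X).\tag{4}$$
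Since $\delta(X)\ge0$, this gives $v(\alpha)\le r$ for all $\alpha\le-4M$. In view of (3), we conclude by taking $r=\operatorname{val}(1)$ if (1) is feasible, and $r$ arbitrary if it is not. □

Inequality (4) was obtained using only arithmetic, comparisons and maxima over finite sets. It therefore holds over any ordered field, with $X\succeq0$ meaning that $z^\top Xz\ge0$ for all $z$.

**Example 1 (Max-cut)** When $m=0$, the proof reduces to Lemma 1 and the line (4) with $A_x=Q$. Thus
$$v(\alpha)=\operatorname{val}(1)\qquad\text{for all }\alpha\le-4|Q|_\infty,$$
whatever the dimension. The constant $4$ cannot be replaced by a number below $4/9$. Indeed, for $n=3$ and $Q=I-ee^\top$, we have $|Q|_\infty=1$ and $\operatorname{val}(1)=2$, while $X=(3I-ee^\top)/2\in\mathcal C$ gives $L(X,\alpha)=3+9\alpha/4$. □

**Remark 1 (Integer constraints)** Suppose that (1) is feasible and that $Q_1,\dots,Q_m$ have integer entries. A violated constraint then satisfies $x^\top Q_jx\le-1$, while $x^\top Qx-\operatorname{val}(1)\le2n^2|Q|_\infty$. So $\mu=2n^2|Q|_\infty$ suffices in the proof, and Theorem 1 holds with
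$$M=|Q|_\infty\Big(1+2n^2\max_j|Q_j|_\infty\Big).$$
□

### 3.2 Primal-dual solutions

The equivalence below is [7, Corollary 2]. We obtain it without subdifferentials.

**Corollary 2 (Primal-dual solutions)** *Assume that (1) is feasible. For $\alpha_0\in\mathbb R$, the following are equivalent:*

(i) *$\alpha_0$ minimizes $v$;*

(ii) *some $X_0\in\mathcal X(\alpha_0)$ satisfies $\|X_0\|=n$ and $\langle Q,X_0\rangle=v(\alpha_0)$;*

(iii) *$\mathcal X(\alpha_0)$ contains a rank-one matrix.*

*Moreover, let $M$ be the constant constructed in the proof of Theorem 1 with $r=\operatorname{val}(1)$. For $\alpha<-4M$, we have $\mathcal X(\alpha)=\{xx^\top: x\text{ solves (1)}\}$.*

*Proof* By Theorem 1, (i) means that $v(\alpha_0)=\operatorname{val}(1)$. In that case (ii) holds with $X_0=xx^\top$, for any solution $x$ of (1). Corollary 1 shows that (ii) implies (iii). It also shows that a rank-one $X_0\in\mathcal X(\alpha_0)$ is feasible in (2). Then $v(\alpha_0)=\langle Q,X_0\rangle\le\operatorname{val}(2)$, and (i) follows from (3).

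Now let $\alpha<-4M$, so that $v(\alpha)=\operatorname{val}(1)$. By (4),
$$L(X,\alpha)\le\operatorname{val}(1)+(2M+\alpha/2)\,\delta(X)\qquad\text{for all }X\in\mathcal C'.$$
Every maximizer thus has $\delta(X)=0$, and so equals $xx^\top$ with $x$ feasible and $x^\top Qx=\operatorname{val}(1)$. Conversely, every such matrix is a maximizer. □

### 3.3 The abstract class of problems

In [7], the spherical problem is treated as an instance of
$$\begin{cases}\sup\ f(u)\\ u\in U,\quad c(u)=0,\end{cases}\tag{5}$$
where $U\subset\mathbb R^N$, the maps $f:\mathbb R^N\to\mathbb R$ and $c:U\to\mathbb R^p$ are continuous, the problem is feasible, and $c\le0$ componentwise on $U$. Set
$$\theta(\lambda)=\sup_{u\in U}\big(f(u)-\lambda^\top c(u)\big),$$
and let $U(\lambda)$ be the set of maximizers. Clearly $\theta\ge\operatorname{val}(5)$. The function $g=-\sum_ic_i$ is nonnegative on $U$ and vanishes exactly at the feasible points.

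The next statement gathers Theorems 5 and 4 of [7], under their original assumptions. We claim no novelty for its proof. Part (a) is a standard compactness argument, and part (b) is the argument of [7] without Carathéodory's theorem.

**Theorem 2 (No gap for one-sided constraints)** *In the setting above, $\inf\theta=\operatorname{val}(5)$ under either of the following assumptions.*

(a) *There is a compact set $K\subset U$ which contains, for every $\mu>0$, a maximizer $u_\mu$ of $f-\mu g$ over $U$.*

(b) *The function $\theta$ has a minimizer $\lambda^\star$ such that $U(\lambda^\star)\ne\varnothing$ and $\partial\theta(\lambda^\star)=\operatorname{conv}\{-c(u):u\in U(\lambda^\star)\}$.*

*Under (b), problem (5) also has a solution $u^\star$, with $f(u^\star)=\theta(\lambda^\star)$.*

*Proof* (a) If $\operatorname{val}(5)=+\infty$, there is nothing to prove, so let $r>\operatorname{val}(5)$ be real. The compact set $\{u\in K:f(u)\ge r\}$ contains no feasible point. The function $(f-r)/g$ is therefore continuous on this set, and bounded above by some $\mu>0$. It follows that $f-\mu g\le r$ on all of $K$. Hence $\theta(-\mu e)=f(u_\mu)-\mu g(u_\mu)\le r$.

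(b) Suppose that $g>0$ on $U(\lambda^\star)$. Then $\partial\theta(\lambda^\star)$ lies in the convex set $\{y:e^\top y>0\}$, which contradicts $0\in\partial\theta(\lambda^\star)$. So some $u^\star\in U(\lambda^\star)$ is feasible, and $\theta(\lambda^\star)=f(u^\star)\le\operatorname{val}(5)\le\theta(\lambda^\star)$. □

## 4 Conclusion

The exactness of the spherical formulation and the absence of a duality gap both come from the inequality $(x-ne_k)^\top X(x-ne_k)\ge0$. For feasible problems, the same inequality yields an explicit optimal multiplier. This does not make Boolean problems easier: for $\alpha<0$, evaluating $v(\alpha)$ means maximizing a convex function, and Example 1 shows that this task contains max-cut.

## References

1. Anjos, M.F., Wolkowicz, H.: Strengthened semidefinite relaxations via a second lifting for the max-cut problem. Discrete Appl. Math. **119**, 79–106 (2002)
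2. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. **56**, 89–113 (2004)
3. Bazaraa, M., Sherali, H., Shetty, C.M.: Nonlinear Programming: Theory and Algorithms, 2nd ed. Wiley (1993)
4. Bi, S., Pan, S.: Error bounds for rank constrained optimization problems and applications. arXiv:1603.07070 (2016)
5. Giannessi, F., Niccolucci, F.: Connections between nonlinear and integer programming problems. In: Symposia Mathematica XIX, pp. 161–176. Academic Press (1976)
6. Kalantari, B., Rosen, J.B.: Penalty formulation for zero-one nonlinear programming. Technical report, Rutgers University (1986)
7. Malick, J.: The spherical constraint in Boolean quadratic programs. J. Glob. Optim. **39**, 609–622 (2007)
8. Malick, J., Roupin, F.: On the bridge between combinatorial optimization and nonlinear optimization: a family of semidefinite bounds for 0-1 quadratic problems leading to quasi-Newton methods. Math. Program. **140**, 99–124 (2013)
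9. Qian, Y., Pan, S.: A relaxation approach to UBPPs based on equivalent DC penalized factorized matrix programs. arXiv:2004.12345 (2020)
10. Raghavachari, M.: On connections between zero-one integer programming and concave programming under linear constraints. Oper. Res. **17**, 680–684 (1969)
11. Wang, P., Shen, C., van den Hengel, A.: A fast semidefinite approach to solving binary quadratic problems. arXiv:1304.0840 (2013)
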